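# Identifying Stable Directed Cyclic Graphs Without an Instrumental Variable on Every Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal discovery in stable linear non-Gaussian models with feedback. When cycles overlap, the existing identification guarantee asks for a known instrumental variable on every cycle. We prove two weaker sufficient conditions. The first asks for instruments only on cycles whose gain passes an explicit threshold. In particular, a cycle needs no instrument if its coefficients are at most $e^{-v-1}$ in absolute value, where $v$ is the largest variance amplification among the uninstrumented variables. The coefficient of $v$ in this exponent is optimal. The second condition allows large coefficients and restricts only the short closed walks that meet uninstrumented cycles. Neither condition involves the number of variables. As a consequence, large stable random networks, dense or sparse, are identified with no instruments, whereas the earlier condition requires a number proportional to their size.

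**Keywords:** Causal discovery, Directed cyclic graph, Identifiability, Instrumental variable, Stability.

## 1. Introduction

When a system reacts faster than it is measured, feedback appears in the data as a directed cycle among simultaneous variables. Such cycles make causal discovery harder. An acyclic linear model with independent non-Gaussian errors is determined by its distribution (Shimizu et al., 2006). In a cyclic model, one can reverse any family of disjoint cycles without changing the distribution (Lacerda et al., 2008). The resulting equivalence classes have been described further by Drton et al. (2025) and Sharifian et al. (2025), and with latent variables by Dai et al. (2026). Ni (2026) reviews the area.

Stability and instruments have both been used to select a member of the class. Lacerda et al. (2008) showed that at most one member is stable when the cycles are disjoint, and Jin et al. (2025b) extended this to Gaussian confounders. For overlapping cycles, Jin et al. (2025a, Theorem 9) proved identification when every cycle contains a variable with a known instrument. On a complete graph with $Q$ vertices this takes $Q-1$ instruments, however small the effects are. Their Remark 12 gives an example in which stability saves an instrument, but no general rule.

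The obstacle is that, once cycles overlap, their individual gains do not decide stability (Dai et al., 2024). Rothenhäusler et al. (2015) obtain uniqueness by requiring all cycle gains to be below one in absolute value in every candidate model. That restriction discards stable competitors by assumption.

In this paper, we keep the model of Jin et al. (2025a) and allow every stable model to compete. There are three contributions.

1. We replace the requirement of an instrument on every cycle by either of two weaker conditions, one on the strength of feedback and one on its local structure.
2. We show that the constant governing the first condition is optimal.
3. We show that standard dense and sparse random networks need no instruments.

Section 2 specifies the model and Section 3 develops the identification theory. Section 4 turns it into a recovery procedure, Section 5 treats random networks, and Section 6 concludes. Proofs are in Appendix A.

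## 2. Data-Generating Model

The longitudinal model of Jin et al. (2025a) for outcomes $Y_j\in\mathbb R^Q$ and covariates $X_j$ at visit $j$ is

$$Y_j=\mu+\sum_{\ell=0}^{L_y}B_\ell Y_{j-\ell}+\sum_{\ell=0}^{L_x}A_\ell X_{j-\ell}+E_j. \tag{1}$$

Fix a visit and collect the distinct covariates and lagged outcomes in one vector $X$, which may be empty. With $B=B_0$, the model becomes

$$Y=\mu+BY+AX+E. \tag{2}$$

The real matrix $B=(\beta_{qp})$ has zero diagonal. Its graph $\mathcal G$ has an edge $p\to q$ when $\beta_{qp}\neq0$.

**Assumption 1 (Causal Sufficiency)** *The components of $E$ are mutually independent, and $E$ is independent of $X$. The law of $X$ is not concentrated on an affine hyperplane.*

**Assumption 2 (Non-Gaussian Noise)** *No component of $E$ is Gaussian or constant.*

**Assumption 3 (Stability)** *The matrix $B$ is stable: all its eigenvalues have modulus less than one.*

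Assumption 3 is part of the data-generating model in Jin et al. (2025a, Section 2), and their estimation algorithm enforces it.

**Definition 1 (Instrumental Variable)** *A coordinate of $X$ is an instrument for $Y_q$ if its column in $A$ is a nonzero multiple of the unit vector $\mathbf e_q$.*

A list of instruments and their targets, possibly empty, is known in advance. Let $U$ be the set of vertices with no listed instrument. A directed cycle is *uninstrumented* if all its vertices lie in $U$. Cycles may have chords.

**Definition 2 (Identification)** *Model (2) is identified if every model that satisfies Assumptions 1–3, agrees with the list of instruments, and gives the same law of $(X,Y)$ has the same $B$ and $A$.*

## 3. Causal Identification Theory

We first reduce identification to a question about the stability of reversed models. We then state the main theorem, its optimality, and the lemmas behind it.

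### 3.1 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $|B|$ for the matrix of absolute values, and $\langle f\rangle$ for the mean of $f$ over the unit circle. Put $W=I-B$.

**Definition 3 (Reversal)** *Let $\mathcal F$ be a nonempty family of vertex-disjoint cycles of $\mathcal G$, with vertex set $R$ and $k=|R|$. Let $M$ have entries $M_{qp}=-\beta_{qp}$ for the edges $p\to q$ of $\mathcal F$, entries $M_{qq}=1$ for $q\notin R$, and zeros elsewhere. The reversal of $\mathcal F$ is $B^{\mathcal F}=I-M^{-1}W$.*

Thus each equation on a cycle is solved for the preceding variable of that cycle, and $B^{\mathcal F}$ again has zero diagonal. The next lemma restates results of Lacerda et al. (2008) and Jin et al. (2025a).

**Lemma 4** *Under Assumptions 1–3, model (2) is identified if and only if no family $\mathcal F$ with $R\subseteq U$ has a stable reversal.*

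Let $I_U$ be the diagonal projection onto $U$, and define

$$\Gamma(z)=(I-zB)^{-1},\qquad \kappa=\max_{|z|\le1}\|\Gamma(z)\|,\qquad V=\sum_{n\ge0}B^nI_U(B^n)^\top,\qquad v=\max_{q\in U}V_{qq}.$$

The matrix $V$ solves $V=BVB^\top+I_U$. It is the stationary covariance of $y(t+1)=By(t)+\varepsilon(t)$ when unit white noise enters at the vertices of $U$. We may assume $U\ne\emptyset$, and then $1\le v\le\kappa^2$.

**Definition 5 (Amplified Coefficient)** *For an edge $p\to q$ with both ends in $U$, put $c=\mathbf e_q+\beta_{qp}\mathbf e_p$ and*

$$a_{qp}=c^\top(I+B^2)Vc,\qquad w_{qp}=|\beta_{qp}|\exp\left\{\frac{1+\beta_{qp}\beta_{pq}+a_{qp}}2\right\}.$$

Expanding $\Gamma(z)=\sum_n z^nB^n$ and using Parseval's identity gives

$$V_{qq}=\big\langle\|\mathbf e_q^\top\Gamma(z)I_U\|^2\big\rangle,\qquad a_{qp}=\tfrac12\big\langle|1+z^2|^2\,\|c^\top\Gamma(z)I_U\|^2\big\rangle. \tag{3}$$

In particular, adding instruments never increases $w_{qp}$.

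### 3.2 Main Results

**Theorem 6 (Causal Identification)** *Under Assumptions 1–3, model (2) is identified if either of the following conditions holds.*

*(i) Every uninstrumented cycle $\mathcal O$ satisfies*

$$\prod_{(p\to q)\in\mathcal O}w_{qp}<1.$$

*(ii) There is an $r\in[0,1)$ such that every uninstrumented cycle $\mathcal O$ satisfies*

$$\frac1{|\mathcal O|}\sum_{q\in\mathcal O}(|B|^n)_{qq}\le r^n\qquad\text{for }1\le n\le g(\kappa,r):=\big\lceil e^{26/(1-r)}\kappa^4\big\rceil.$$

The quantity $(|B|^n)_{qq}$ is the total absolute weight of the closed walks of length $n$ at $q$. For example, (ii) holds with $r=0$ if no vertex of $U$ lies on a cycle of length at most $g(\kappa,0)$. Longer cycles may then overlap freely. Condition (i) has the following simple consequence.

**Corollary 7** *Under Assumptions 1–3, model (2) is identified if every cycle containing an edge with $|\beta_{qp}|>e^{-v-1}$ has an instrumented vertex.*

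**Remark 8** *Under the hypothesis of Theorem 9 of Jin et al. (2025a) there are no uninstrumented cycles, so (i) and (ii) hold vacuously. That theorem does not use stability. Any weakening of its hypothesis must use it, since otherwise every uninstrumented cycle can be reversed. The theorem of Lacerda et al. (2008) is also a special case. If the cycles are disjoint, each closed walk winds around a single cycle, and (ii) holds with $r$ equal to the spectral radius of $B$.*

**Remark 9** *The saving can be large even in small systems. Let $B$ be stable and skew-symmetric, with no instruments. Then $V=(I+B^2)^{-1}$ and $w_{qp}=e|\beta_{qp}|$. For instance, take $B=bC$, where $C$ is the Paley skew-symmetric $12\times12$ matrix with off-diagonal entries $\pm1$ and $CC^\top=11I$. Stability means $|b|<11^{-1/2}$, and $11^{-1/2}<1/e$. So the model is identified throughout its stable range, while the earlier condition requires 11 instruments when $b\ne0$.*

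The next result shows that the dependence on $a_{qp}$, $v$ and $\kappa$ is needed.

**Proposition 10 (Optimality)**

*(a) For every $K\ge2$ there is a model satisfying Assumptions 1–3 that is not identified, in which $v\le K+O(\sqrt K)$ and every edge within $U$ has*

$$|\beta_{qp}|\le e^{-K},\qquad a_{qp}\le2K+O(\sqrt K).$$

*The implied constants are absolute. Hence, for any $0\le\theta<1$ and any constant $c_0$, Theorem 6(i) becomes false if $a_{qp}$ is replaced by $\theta a_{qp}+c_0$, and Corollary 7 becomes false with the threshold $e^{-\theta v-c_0}$.*

*(b) Theorem 6(ii) becomes false if $g(\kappa,r)$ is replaced by $\kappa/8$, even for $r=0$.*

We now outline the proof of Theorem 6. For a family $\mathcal F$, define the $k\times k$ matrix function

$$H(z)=I+(1-z)(M_{RR}-I)\,\Gamma_{RR}(z). \tag{4}$$

In the following three lemmas, $B$ is stable.

**Lemma 11** *The reversal $B^{\mathcal F}$ is stable if and only if $\det H$ has no zero in the closed unit disc. In that case $\det H=e^L$, where $L$ is analytic on a disc of radius greater than one, and*

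$$L(1)=0,\qquad \operatorname{Re}L(0)=\sum_{(p\to q)\in\mathcal F}\log|\beta_{qp}|,\qquad L'(0)=0.$$

Weak cycles make $\operatorname{Re}L(0)$ very negative. An integral identity shows that this forces $H$ to be far from $I$ on the unit circle, which is possible only if the system amplifies noise strongly. This adapts the idea of Bode's (1945) sensitivity integral.

**Lemma 12 (Gain Inequality)** *If $R\subseteq U$ and $B^{\mathcal F}$ is stable, then $\prod_{(p\to q)\in\mathcal F}w_{qp}\ge1$.*

Near $z=1$, the function $L$ is determined up to a small error by short closed walks. If these have little weight, $L$ is close to $k\log z$ plus a function that is single-valued on an annulus. Continuing this approximation around the origin contradicts the single-valuedness of $L$. Truncating the logarithm of a zero-free function is an idea taken from the study of partition functions (Barvinok, 2016).

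**Lemma 13 (Localization)** *Let $r\in[0,1)$. If $\sum_{q\in R}(|B|^n)_{qq}\le kr^n$ for $1\le n\le g(\kappa,r)$, then $B^{\mathcal F}$ is not stable.*

Lastly, $A$ in (2) collects all the lagged and covariate effects, so Theorem 6 applies directly to longitudinal data.

**Corollary 14** *Suppose that model (1), written as (2) at a visit with all its lags observed, satisfies Assumptions 1–3. If $B_0$ satisfies (i) or (ii), then the instantaneous, time-lagged and covariate effects are all identified.*

## 4. Structural Learning

Condition (i) gives a population-level procedure that certifies its own output. Regression on $X$ and independent component analysis give the rows of $W$ up to order and scale, and the instruments label the rows outside $U$. Order the other rows to maximize the absolute product of the diagonal entries. This is a linear assignment problem, as in Rothenhäusler et al. (2015). Normalize the diagonal to obtain $I-\widehat B$.

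**Proposition 15** *Under Assumptions 1–3, if $B$ satisfies (i), then $\widehat B=B$. Conversely, if $\widehat B$ is stable and satisfies (i), then $\widehat B=B$.*

So (i) need not be assumed in advance. It can be checked on $\widehat B$ by solving one Lyapunov equation and searching $U$ for a cycle of nonpositive length, with edge lengths $-\log w_{qp}$. No enumeration of the equivalence class is needed.

## 5. Application: Large Random Networks

**Corollary 16** *Suppose that Assumptions 1–2 hold and there are no instruments.*

*(a) Let $(x_{qp})$ be an infinite array of i.i.d. real variables with mean zero, variance $\sigma^2<1$ and finite fourth moment. Put $\beta_{qp}=x_{qp}/\sqrt Q$ for $q\ne p$. Almost surely, for all large $Q$, the model is stable and identified.*

*(b) Fix $d\ge2$ and nonzero reals $b_1,\dots,b_d$ with $|\sum_ib_i|<1$ and $\sum_ib_i^2<1$. Let $B=\sum_ib_i\Pi_i$, where the $\Pi_i$ are independent uniform permutation matrices, conditioned on $I,\Pi_1,\dots,\Pi_d$ having disjoint supports. With probability tending to one, the model is stable and identified.*

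*By contrast, placing an instrument on every cycle takes $Q-1$ instruments in (a) if $\mathbb P(x_{12}=0)=0$. In (b) it takes at least $c_dQ$ with probability tending to one, for some $c_d>0$.*

Part (a) uses condition (i), and part (b) uses condition (ii). In both families the absolute row sums of $B$ can be arbitrarily large, in which case stability comes from cancellation among the effects.

## 6. Conclusion

Under the stability assumption already present in the model, instruments are needed only on cycles whose amplified gain is at least one, and the exponent in the amplification is optimal. They can also be omitted when short closed walks carry little weight.

Both conditions are sufficient, and we do not claim that either is necessary for an individual matrix. The constant in $g(\kappa,r)$ is very large, so (ii) is mainly useful for large networks. The best growth rate of $g$ in $\kappa$ lies between linear and quartic and is left open.

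## Appendix A. Technical Proofs

### A.1 Proof of Theorem 6 and Corollary 7

**Proof** If the model is not identified, Lemma 4 gives a family $\mathcal F$ of uninstrumented cycles with a stable reversal. Under (i), multiplying over its cycles contradicts Lemma 12. Under (ii), summing over its cycles contradicts Lemma 13.

For the corollary, consider an edge $p\to q$ within $U$ with $b=|\beta_{qp}|\le e^{-v-1}$. By (3), $a_{qp}\le2c^\top Vc\le2v(1+b)^2$. Also $v\ge V_{pp}\ge1+\beta_{pq}^2\ge2|\beta_{pq}|$. Since $b\le bv\le e^{-2}$,

$$2\log w_{qp}\le-2v-1+\frac{bv}2+2v(1+b)^2=-1+bv\left(\frac92+2b\right)<0.$$

Every edge of an uninstrumented cycle is of this kind, so (i) holds. ∎

### A.2 Proof of Lemma 4

**Proof** Take a competing model, marked with primes, and put $\Delta=W^{-1}A-W'^{-1}A'$. Comparing the conditional laws of $Y$ given $X=x$ shows that, for almost every $x$, the law of $W'^{-1}(\mu'+E')$ is that of $W^{-1}(\mu+E)$ shifted by $\Delta x$. No probability law is invariant under a nonzero shift, so $\Delta X$ is almost surely constant. Assumption 1 gives $\Delta=0$.

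Consequently $W'W^{-1}E$ has independent components. The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then each variable appearing in both is Gaussian or constant (see Comon, 1994). Hence the invertible matrix $W'W^{-1}$ has exactly one nonzero entry in each row and column. So does its inverse $M$, and we have $W=MW'$ and $A=MA'$.

Let $\pi(q)$ be the column of the nonzero entry in row $q$ of $M$. Since $W'$ has unit diagonal, $M_{q\pi(q)}=W_{q\pi(q)}$. Thus either $M=I$, or the nontrivial orbits of $\pi$ form a family $\mathcal F$ with $B'=B^{\mathcal F}$. An instrument for $Y_q$ forces $M\mathbf e_q$ to be a multiple of $\mathbf e_q$, so $R\subseteq U$.

Conversely, suppose that $R\subseteq U$ and $B^{\mathcal F}$ is stable. Multiplying $WY=\mu+AX+E$ by $M^{-1}$ gives a model with the same law and instruments that satisfies Assumptions 1–3. Its matrix $B^{\mathcal F}$ differs from $B$ because $M\ne I$. ∎

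### A.3 Proof of Lemma 11

**Proof** We have

$$M(I-zB^{\mathcal F})=(1-z)M+zW=(I-zB)+(1-z)(M-I). \tag{5}$$

Multiply on the right by $\Gamma(z)$ and take determinants. Since $M-I$ vanishes outside its $R\times R$ block,

$$\det H(z)=\det M\cdot\frac{\det(I-zB^{\mathcal F})}{\det(I-zB)}.$$

The denominator has no zero in the closed unit disc, which proves the equivalence. If $B^{\mathcal F}$ is stable, $\det H$ has no zeros or poles in a slightly larger disc. As $H(1)=I$, it has an analytic logarithm there with $L(1)=0$. Finally, $\operatorname{Re}L(0)=\log|\det M|$ and $L'(0)=\operatorname{tr}B-\operatorname{tr}B^{\mathcal F}=0$. ∎

### A.4 Proof of Lemma 12

**Proof** For $|z|=1$ and $z\ne1$, define

$$\omega(z)=\frac{|1+z^2|^2}{|1-z|^2}=\frac4{|1-z|^2}-(2+z+z^{-1}). \tag{6}$$

The two forms agree because, with $x=z+z^{-1}$, we have $|1+z^2|^2=x^2$ and $|1-z|^2=2-x$.

Let $\varphi$ be analytic near the closed unit disc, with $\varphi(1)=\varphi'(1)=0$. On the circle, $\varphi/|1-z|^2$ equals $-z\varphi/(1-z)^2$. The latter is analytic on the disc and vanishes at zero, so its mean is zero. Hence

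$$\langle\omega\varphi\rangle=-2\varphi(0)-\varphi'(0). \tag{7}$$

Put $Z=H-I$ and $\varphi=L-\operatorname{tr}Z$. Since $H(1)=I$, we have $L'(1)=\operatorname{tr}Z'(1)$, so $\varphi(1)=\varphi'(1)=0$. At the origin,

$$Z(0)=M_{RR}-I,\qquad Z'(0)=(M_{RR}-I)(B_{RR}-I).$$

Both $M_{RR}$ and $B_{RR}$ have zero diagonal. With all sums taken over the $k$ edges of $\mathcal F$, Lemma 11 gives

$$\operatorname{Re}\varphi(0)=k+\sum\log|\beta_{qp}|,\qquad \varphi'(0)=-k+\sum\beta_{qp}\beta_{pq}.$$

By (7),

$$\langle\omega\operatorname{Re}\varphi\rangle=-\sum\big(2\log|\beta_{qp}|+1+\beta_{qp}\beta_{pq}\big). \tag{8}$$

Next, apply $\log s\le(s^2-1)/2$ to the singular values of $H$. This gives

$$\operatorname{Re}\varphi\le\tfrac12(\|H\|_F^2-k)-\operatorname{Re}\operatorname{tr}Z=\tfrac12\|Z\|_F^2,$$

the classical bound for regularized determinants (Simon, 2005). For an edge $p\to q$ of $\mathcal F$, row $q$ of $Z$ is $-(1-z)(\mathbf e_q+\beta_{qp}\mathbf e_p)^\top\Gamma(z)$, restricted to the columns in $R\subseteq U$. Since $\omega\ge0$, equation (3) yields

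$$\langle\omega\operatorname{Re}\varphi\rangle\le\sum a_{qp}.$$

Together with (8), this says $\sum2\log w_{qp}\ge0$. ∎

### A.5 Proof of Lemma 13

**Proof** Suppose that $B^{\mathcal F}$ is stable, and take $L$ from Lemma 11. Put

$$t=\frac1{1-r},\qquad g=g(\kappa,r),\qquad \eta=\frac1{2\kappa},\qquad \delta=\frac1{10\kappa^2},\qquad \tau=\frac1{2t}.$$

Cauchy's estimate for $\Gamma$ gives $\|B\|\le\kappa$. The norm $\|M_{RR}\|$ is the largest $|\beta_{qp}|$ on $\mathcal F$, so it is also at most $\kappa$.

For $|z|=1$ and $0\le\epsilon\le\eta$, the matrix $I-(1+\epsilon)zB=(1+\epsilon)(I-zB)-\epsilon I$ has smallest singular value at least $1/\kappa-\eta$. Hence $\|\Gamma\|\le2\kappa$ on the closed disc of radius $1+\eta$.

*Step 1: approximation near $z=1$.* Define

$$Z(z,s)=(1-z)(sM_{RR}-I)\Gamma_{RR}(sz).$$

Let $D=\{z:|z|\le1,\ |1-z|\le\delta\}$. For $z\in D$ and $|s|\le1+\eta$,

$$\|Z(z,s)\|\le\delta(1+3\kappa/2)\,2\kappa\le\tfrac12.$$

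The logarithmic series therefore defines $\Lambda(z,s)=k^{-1}\operatorname{tr}\log(I+Z(z,s))$. This function is analytic in $s$ and bounded in modulus by $\log2<1$.

We have $\Lambda(z,0)=\log z$. Also $k\Lambda(z,1)=L(z)$, since both are continuous logarithms of $\det H$ on $D$ that vanish at $1$. Write

$$\Lambda(z,s)=\log z+\sum_{n\ge1}c_n(z)s^n,\qquad \Psi(z)=\sum_{n=1}^gc_n(z).$$

Cauchy's estimate gives $|c_n(z)|\le(1+\eta)^{-n}$. Since $\log(1+\eta)\ge1/(3\kappa)$,

$$|L(z)/k-\log z-\Psi(z)|\le2\kappa e^{-g/(3\kappa)}\le1\qquad(z\in D). \tag{9}$$

*Step 2: closed walks.* Let $M(s)$ be $M$ with its rows in $R$ multiplied by $s$. As in (5),

$$\det(I+Z(z,s))=\frac{\det\{(1-z)M(s)+z(I-sB)\}}{\det(I-szB)}=z^k\,\frac{\det(I-s\widetilde B(z))}{\det(I-szB)}.$$

The last equality takes a factor $z$ from each row in $R$. The $(q,p)$ entry of $\widetilde B(z)$ is $z\beta_{qp}$ if $q\notin R$, is $\beta_{qp}/z$ if $p\to q$ belongs to $\mathcal F$, and is $\beta_{qp}$ otherwise. Expanding logarithms at $s=0$ gives

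$$c_n(z)=\frac{\operatorname{tr}\{(zB)^n\}-\operatorname{tr}\{\widetilde B(z)^n\}}{kn}.$$

This is a Laurent polynomial, so $\Psi$ extends to a single-valued analytic function on $z\ne0$.

Both traces are sums over closed walks of length $n$, and the walks that avoid $R$ cancel. A walk that meets $R$ does so at one of $n$ positions. For $n\le g$, the total weight of these walks under $|B|$ is therefore at most $n\sum_{q\in R}(|B|^n)_{qq}\le nkr^n$. It follows that $|c_n(z)|\le2(r/|z|)^n$ for $0<|z|\le1$.

On the annulus $e^{-\tau}\le|z|\le1$ we have $|z|-r\ge1-\tau-r=\tau$. Hence $|\Psi(z)|\le2/\tau=4t$ there.

*Step 3: continuation around the origin.* On this annulus define

$$u(z)=z^{-1}\exp\{L(z)/k-\Psi(z)\}-1.$$

We have $|e^{L/k}|=|\det H|^{1/k}\le\|H\|\le5\kappa^2$. Therefore

$$|u|\le11\kappa^2e^{4t}\le e^{7\kappa t}.$$

On the arc $\{e^{ix}:|x|\le\delta\}\subset D$, inequality (9) gives the stronger bound

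$$|u|\le4\kappa e^{-g/(3\kappa)}\le e^{7\kappa t-g/(3\kappa)}.$$

We apply the two-constants theorem (Ransford, 1995) to $u(e^{i\zeta})$ on the strip $0\le\operatorname{Im}\zeta\le\tau$. It states that if an analytic function has log-modulus at most $\alpha$ everywhere, and at most $\alpha-\gamma$ on a boundary interval, then its log-modulus at $\zeta$ is at most $\alpha-\gamma h$. Here $h$ is the harmonic measure of the interval seen from $\zeta$.

For $\zeta=x_0+i\tau/2$ with $|x_0|\le\pi$, half of $[-\delta,\delta]$ lies within distance $\pi$ of $x_0$. Thus

$$h=\int_{-\delta}^{\delta}\frac{dx}{2\tau\cosh(\pi(x-x_0)/\tau)}\ge\delta e^{-\pi^2/\tau}\ge\delta e^{-20t}.$$

On the whole circle $|z|=e^{-\tau/2}$ we obtain

$$\log|u|\le7\kappa t-\frac{g\,e^{-20t}}{30\kappa^3}\le\kappa\left(7t-\frac{e^{6t}}{30}\right)<0,$$

because $t\ge1$. So $1+u$ stays in the right half-plane along this circle and has winding number zero. But $1+u$ is $z^{-1}$ times the exponential of a single-valued function, so its winding number is $-1$. This is a contradiction. ∎

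### A.6 Proof of Proposition 10

**Proof of (a)** We prescribe a nonsingular function $H$ and then realize it using instrumented variables. This follows the interpolation approach to simultaneous stabilization (Vidyasagar and Viswanadham, 1982).

*Step 1: the uninstrumented block.* Put $\epsilon=e^{-K}$ and $\lambda=\sqrt{1+\epsilon^2}$. Choose a power of two $m$ with $\lambda/\sqrt m\le\epsilon$. Let $O_m$ be the normalized Sylvester–Hadamard matrix, which is symmetric and orthogonal with entries $\pm m^{-1/2}$. Set

$$P=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\otimes I_2\otimes I_m,\qquad C=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes O_m,\qquad B_*=\lambda C-\epsilon P.$$

The matrices $P$ and $C$ have disjoint supports and zero diagonals. So $B_*$ has zero diagonal and entries of modulus at most $\epsilon$. We will take $B_{UU}=B_*$ and let $\mathcal F$ consist of the two-cycles of $P$. Then $R=U$ and $M_{RR}=\epsilon P$.

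The orthogonal matrices $P,C,PC$ anticommute in pairs and have squares $-I,I,I$. Hence

$$N:=P^{-1}(\epsilon P-I)(B_*-I)=-\lambda^2P+\lambda PC+\epsilon\lambda C$$

satisfies $N^2=(-\lambda^4+\lambda^2+\epsilon^2\lambda^2)I=0$ and $\|N\|\le3$.

*Step 2: the function $H$.* With $\xi=1-1/K$, define

$$f(z)=\exp\left\{-K\frac{1-z^2}{1+\xi z^2}\right\},\qquad J(z)=\exp\left\{\frac\pi2(1-z^2)P\right\},$$

$$H_*(z)=J(z)\{f(z)I+z(1-z)N\}.$$

This function is analytic near the closed unit disc, and it is invertible there because $N$ is nilpotent. It satisfies $H_*(1)=I$, $H_*(0)=\epsilon P$ and $H_*'(0)=PN$. Therefore

$$\Gamma_*(z)=(\epsilon P-I)^{-1}\frac{H_*(z)-I}{1-z}$$

is analytic near the closed disc, has real Taylor coefficients, and begins $I+zB_*$.

*Step 3: realization.* Choose a Taylor polynomial $\Gamma^\circ=\sum_{n=0}^{n_1}\Gamma_nz^n$ of $\Gamma_*$, with $n_1\ge1$. By uniform convergence, we may take $n_1$ so large that on the closed disc $\|\Gamma^\circ-\Gamma_*\|\le1$ and $I+(1-z)(\epsilon P-I)\Gamma^\circ$ is invertible.

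Consider matrices with blocks of size $4m$, indexed by $0,\dots,n_1$. Let $\Sigma$ be the nilpotent shift sending block $n$ to block $n+1$. Let $T$ be the identity with its top block row replaced by $(I,\Gamma_1,\dots,\Gamma_{n_1})$. Put $B=T\Sigma T^{-1}$.

Then $B$ is nilpotent, and the $(0,0)$ block of $B^n$ is $\Gamma_n$ for $n\le n_1$ and zero afterwards. The diagonal blocks of $B$ are $B_*,-B_*,0,\dots,0$, so $B$ has zero diagonal. Let $U$ be block $0$, give every other vertex its own independent instrument, and take independent Laplace errors. Now $\Gamma_{UU}=\Gamma^\circ$, so by Lemmas 11 and 4 the model is not identified.

*Step 4: bounds on $v$ and $a_{qp}$.* On the unit circle,

$$-\log|f|=\frac{|1-z^2|^2}{2|1+\xi z^2|^2}\ge0,\qquad |1+z^2|\le2|1+\xi z^2|.$$

Hence $|f|\le1$ and $-\omega\log|f|\le8$. Let $\log f$ denote the exponent defining $f$, and apply (7) to $\varphi=\log f-(f-1)$. This gives $\langle\omega\operatorname{Re}\varphi\rangle=2(K+\epsilon-1)\le2K$. Since

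$$\tfrac12|f-1|^2\le1-\operatorname{Re}f=\operatorname{Re}\varphi-\log|f|,$$

we get $\langle\omega|f-1|^2\rangle\le4K+16$. By (6), $|1-z|^{-2}\le\omega/4+1$, so also $\langle|f-1|^2/|1-z|^2\rangle\le K+8$.

Now $H_*-I=(f-1)I+f(J-I)+z(1-z)JN$ and $\|(\epsilon P-I)^{-1}\|\le1$. Thus, for an absolute constant $c_1$,

$$\|\Gamma^\circ(z)\|\le\frac{|f(z)-1|}{|1-z|}+c_1\qquad(|z|=1).$$

Equation (3) and the triangle inequality in $L^2$ give

$$v\le\big(\sqrt{K+8}+c_1\big)^2,\qquad a_{qp}\le\frac{1+\epsilon^2}2\big(\sqrt{4K+16}+2c_1\big)^2.$$

These are the stated bounds. Letting $K\to\infty$ gives the two consequences. ∎

**Proof of (b)** Fix $\ell\ge1$. Take a path with $\ell$ edges from a vertex $y$ to a vertex $x$, and two paths with $\ell+1$ edges from $x$ to $y$, all internally disjoint. Give one edge on the first path from $x$ to $y$ the coefficient $-1$, and all other edges the coefficient $1$. Use no instruments.

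There are $Q=3\ell+1$ vertices and exactly two cycles. They intersect, have length $2\ell+1$, and have coefficient products $-1$ and $1$. So $\det(I-zB)=1$, and $B$ is stable.

Let $\mathcal F$ be the negative cycle. The determinant of $(1-z)M+zW$ has three nonzero terms: $1$ from that cycle, $z^{2\ell+1}$ from the diagonal, and $-z^{2\ell+1}$ from the other cycle. By (5), $B^{\mathcal F}$ is stable, so the model is not identified.

Each entry of $\Gamma(z)$ is a cofactor of $I-zB$. Its terms are specified by one of at most two paths, together with the choice of whether to include the at most one cycle disjoint from that path. So each entry has modulus at most $4$ on the closed disc, and $\kappa\le4Q\le16\ell$. Yet $(|B|^n)_{qq}=0$ for all $q$ and $1\le n\le2\ell$. ∎

### A.7 Proof of Proposition 15

**Proof** Put $x=\beta_{qp}\beta_{pq}$. The series $(1+z^2)c^\top\Gamma(z)\mathbf e_q$ begins $1+xz$, so (3) gives $a_{qp}\ge(1+x^2)/2$. Thus $x+a_{qp}\ge0$ and $w_{qp}>|\beta_{qp}|$.

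Under (i), every family within $U$ therefore has $|\det M|<1$. Passing from the true row order to the order given by that family multiplies the absolute diagonal product by $|\det M|$. So the true order is the unique maximizer.

Conversely, a stable $\widehat B$ defines a model satisfying Assumptions 1–3 with the observed law and the listed instruments. If it satisfies (i), Theorem 6 applied to that model gives $B=\widehat B$. ∎

### A.8 Proof of Corollary 16

**Proof** We use the following observation twice. If $\|B^{n_0}\|\le1/2$, then $B$ is stable and $\kappa\le2\sum_{n<n_0}\|B^n\|$.

(a) Let $\Xi=(x_{qp}/\sqrt Q)_{q,p\le Q}$. Bai and Yin (1986) proved that, under the stated moment conditions, $\limsup_Q\|\Xi^n\|\le(n+1)\sigma^n$ almost surely for each fixed $n$.

The finite fourth moment and the Borel–Cantelli lemma give $\max_{q,p\le Q}|x_{qp}|/\sqrt Q\to0$ almost surely. Hence $\|B-\Xi\|\to0$, and the same bounds hold for $B^n$. Choose $n_0$ with $(n_0+1)\sigma^{n_0}<1/2$. Then $B$ is eventually stable, with $v\le\kappa^2$ bounded. Its largest entry tends to zero, so Corollary 7 applies.

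If the entries are almost surely nonzero, every pair of vertices forms a cycle. Meeting all cycles then takes $Q-1$ vertices.

(b) The conditioning event has probability tending to $e^{-d(d+1)/2}>0$ (Erdős and Kaplansky, 1946). So events of probability tending to one keep this property after conditioning.

Bordenave and Collins (2019, Theorem 3) proved that the norm of a fixed polynomial in the $\Pi_i$, restricted to $\mathbf 1^\perp$, converges in probability to its norm in the regular representation of the free group. Haagerup's (1979) inequality bounds the latter, for a polynomial supported on words of length $n$, by $n+1$ times the Euclidean norm of its coefficients. With $\sigma^2=\sum_ib_i^2$, we get

$$\|B^n\|\le\max\Big\{\Big|\sum_ib_i\Big|^n,\ (n+1)\sigma^n\Big\}+o_{\mathbb P}(1).$$

So with probability tending to one, $B$ is stable and $\kappa\le\kappa_0$ for a constant $\kappa_0$.

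Put $r=\max_i|b_i|<1$ and $g_0=g(\kappa_0,r)$. The union of two distinct intersecting cycles of length at most $g_0$ has some number $j\le2g_0$ of vertices and at least $j+1$ edges. There are $O(Q^j)$ such labelled subgraphs, and each occurs with probability $O(Q^{-j-1})$. With probability tending to one, the cycles of length at most $g_0$ are therefore disjoint.

A closed walk of length $n\le g_0$ decomposes into such cycles, so it winds around just one of them. Thus $(|B|^n)_{qq}\le r^n$ for all $q$ and $1\le n\le g_0$, and Theorem 6(ii) applies.

Finally, let $\Theta=\sum_i\Pi_i$. By the same two results, there is an $n$ depending only on $d$ such that $\|\Theta^n|_{\mathbf 1^\perp}\|\le d^n/10$ with probability tending to one. Let $S$ meet every cycle, with $|S|\le Q/2$. Order the other vertices topologically, and let $U_1$ and $U_2$ be the first and last $m=\lfloor Q/4\rfloor$ of them. For large $Q$, the number of walks of length $n$ from $U_2$ to $U_1$ is at least

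$$d^n\left(\frac{m^2}Q-\frac m{10}\right)\ge\frac{d^nQ}{50}.$$

Each of these walks meets $S$, and at most $(n+1)d^n|S|$ walks of length $n$ do so. Hence $|S|\ge Q/\{50(n+1)\}$. ∎
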